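# Sharp Detectability of Abrupt Changes in Linear Gaussian Systems with Bounded State Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small an abrupt additive attack can be and still be detected when it occurs, in a linear system whose state moves within a set of diameter $\gamma$. The $M\times N$ measurement matrix $H$, the bound $\gamma$ and the variance of the white Gaussian noise are known. Sanandaji, Bitar, Poolla and Vincent gave a sufficient condition whose noise term grows like $\sqrt M$. We replace it by matching necessary and sufficient conditions. For false alarm and miss probabilities $\alpha,\beta\le 1/4$, the squared minimax threshold is an explicit one-dimensional minimum involving the whole spectrum of $H$, up to a dimension-free additive error of $O(\log(1/\alpha\beta))$ noise variances. A second formula gives its excess over $4\gamma^2\|H\|^2$ with relative error $O(\operatorname{rank}(H)^{-1/4})$, uniformly in $\alpha,\beta\le1/4$. Weighted energy detectors attain both formulas. We evaluate our sufficient condition at the dimensions of the IEEE 39-bus system.

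## I. Introduction

A control center has to decide, as each set of meter readings arrives, whether something has just gone wrong. The readings also move during normal operation, because the meters are noisy and the state drifts. A detectability condition says how large a fault must be to stand out from these two effects. A matching impossibility result says which faults no monitoring scheme can reliably catch.

### A. Attacks Masked by State Variations

Liu, Ning and Reiter [1] observed that a data attack in the range of the measurement matrix leaves the state estimation residual unchanged. Such an attack can still be exposed by comparing readings over time, if the state cannot move too far. Sanandaji, Bitar, Poolla and Vincent [2] do this with the largest singular value of a matrix of $w$ measurement differences. Their main result, Theorem 3 of [2], states that at noise level $\nu$ an attack $a$ is detected with probability at least $1-2\delta$ if

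$$\|a\|>2\Big[\nu\sqrt M\Big(1+\epsilon+\frac1{\sqrt w}+\frac1{\sqrt M}+\frac{\tau}{\sqrt{Mw}}\Big)+\gamma\|H\|\Big],\tag{1}$$

where $\tau,\epsilon>0$ and $\delta=2e^{-\tau^2/2}+((1+\epsilon)e^{-\epsilon})^{M/2}$.

### B. Related Work

Without state variations, the detection threshold for a Gaussian mean is classically of order $M^{1/4}$ [3]. Change-point versions appear in [4], [5], and Kim [6] gives the dependence of testing rates on both error probabilities up to constants.

Ingster [7] and Kania et al. [8] study null hypotheses that are balls. Enclosing the state variations in a ball and applying their $\ell_2$ results already improves the order of (1), so we do not claim the exponent $1/4$ as new. Blanchard, Carpentier and Gutzeit [9] give rates for convex null hypotheses.

The closest model is that of Cao et al. [10], who allow a bounded nuisance under both hypotheses and design detectors by convex optimization. They prove near-optimality for their affine detectors, where the alternative is a finite union of convex sets. For attacks of arbitrary direction they use quadratic detectors and give upper bounds on the risk.

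Sharp constants for weighted chi-square tests go back to Ermakov [11] for a simple null; see also [3], [12]. From this literature we borrow weighted quadratic statistics and priors with random signs. As in [10], we bound the errors of a quadratic detector through its exponential moments. We know of no earlier sharp constant when an arbitrary ellipsoidal nuisance acts under both hypotheses.

### C. Main Contributions

We keep the model of [2], with known $H,\gamma,\nu$ and a step attack that must be detected at its onset.

1. Theorem 3 gives a sufficient condition with explicit constants. It is strictly weaker than (1) whenever the guarantee attached to (1) is nontrivial.
2. Theorem 4, our main result, determines the best threshold over all detectors that use the same window, for error probabilities at most $1/4$. It gives the squared threshold up to a dimension-free additive error. When $\operatorname{rank}H$ is large, it also gives the sharp constant uniformly over arbitrarily small error probabilities.
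3. Theorem 5 improves the threshold for the statistic of [2] itself. It also shows that rules based only on singular values can miss the sharp constant.

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the largest singular value of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The standard normal tail is $\bar\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$. The letter $C$ denotes universal constants that may change from line to line.

## II. Setup

### A. Measurement and Attack Model

The readings are

$$y^t=Hx^t-\theta^ta+e^t\in\mathbb R^M,$$

where $H\in\mathbb R^{M\times N}$ is nonzero and the $e^t\sim\mathcal N(0,\nu^2I)$ are independent. The attack vector $a$ is unknown. The indicator $\theta^t$ is $0$ before the attack time $t_a$ and $1$ from then on.

### B. Systems with Bounded State Variations

The state path is deterministic and unknown. It is *admissible* if $\|x^t-x^{t'}\|\le\gamma$ for all $t,t'$. Let $\Pi$ be the orthogonal projector onto the range of $H$, and put

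$$s=\gamma\|H\|,\qquad P=\frac{HH^T}{\|H\|^2},\qquad \sigma^2=\nu^2\Big(1+\frac1w\Big).$$

The changes in the readings that the state can produce form the ellipsoid

$$\mathcal E=\{Hx:\|x\|\le\gamma\}=\{sP^{1/2}x:\|x\|\le1\}.$$

### C. Detection Radius

A *detector* decides from $y^{t-w},\dots,y^t$, possibly at random, whether to raise an alarm at time $t$. A *history detector* uses only the history matrix of [2],

$$\Delta^t=[\,y^t-y^{t-1},\ \dots,\ y^t-y^{t-w}\,].$$

A detector has *level* $\alpha$ if, when $t<t_a$, it raises an alarm with probability at most $\alpha$ on every admissible path. Its *radius* is the infimum of those $\rho$ for which, when $t=t_a$ and $\|a\|\ge\rho$, it stays silent with probability at most $\beta$ on every admissible path. The minimax radius $\rho_*$ is the infimum of the radii of level-$\alpha$ detectors in the class considered.

## III. Reduction to One Observation

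We treat both classes at once. Let $\bar y=w^{-1}\sum_{j=1}^wy^{t-j}$ and define $Y$, its covariance $\Sigma$, and an integer $n$ as follows.

| Class | $Y$ | $\Sigma$ | $n$ |
|---|---|---|---|
| All detectors | $\Pi\bar y-y^t$ | $\nu^2(I+\Pi/w)$ | $\operatorname{rank}H$ |
| History detectors | $\bar y-y^t=-\Delta^t\mathbf 1/w$ | $\sigma^2I$ | $M$ |

The matrix $S=\Sigma/\sigma^2$ commutes with $P$. Its eigenvalues lie in $[1/2,1]$, and $n$ of them equal $1$.

**Lemma 1.** *In either class, $\rho_*$ is the minimax radius for testing, from $Y\sim\mathcal N(\mu,\Sigma)$,*

$$\mu\in\mathcal E\qquad\text{against}\qquad\mu=a+h,\quad h\in\mathcal E,\quad\|a\|\ge\rho .$$

*If $\alpha+\beta<1$, then $\rho_*\ge2s$.*

*Proof.* See Appendix.

The term $2\gamma\|H\|$ in (1) is therefore unavoidable. What remains to be found is the *excess* $\rho_*^2-4s^2$ caused by the noise.

## IV. Analysis of a Weighted Energy Detector

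### A. The Statistic

Take $\kappa,q,r>0$ with $\kappa+q+r<1$. If $s=0$, here and throughout we set $\kappa=0$ and delete all terms containing $s$. For $b<1-\kappa$, let

$$W_b=(I-\kappa P-bS)^{-1},\qquad L(b)=\log\det W_b .$$

The detector raises an alarm when $Q=Y^TW_rY\ge\ell$. Given $u,v>0$, define

$$\ell=\frac{s^2}{1-\kappa-q-r}+\sigma^2\,\frac{u^2+L(q+r)-L(r)}{q},\qquad J=\ell+\frac{s^2}{\kappa}+\sigma^2\,\frac{v^2-L(r)+L(0)}{r}.$$

Our two formulas for the squared radius are

$$\Gamma(u,v)=\inf_{\kappa,q,r}J$$

and

$$\Psi(z)=\inf_{0<\kappa<1}\Big\{\frac{s^2}{\kappa(1-\kappa)}+z\sqrt{V_\kappa}\Big\},\qquad V_\kappa=2\|\Sigma(I-\kappa P)^{-1}\|_F^2+\frac{4\sigma^2s^2}{(1-\kappa)^2}.$$

Since $V_\kappa$ increases with $\kappa$, the last infimum may be restricted to $\kappa\le1/2$. In that range,

$$\tfrac12\sigma^2(\sigma^2M+s^2)\le V_\kappa\le16\sigma^2(\sigma^2M+s^2).\tag{2}$$

### B. Sufficient Conditions

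The first two theorems bound the errors before the attack and at its onset, on every admissible path.

**Theorem 1.** *If $t<t_a$, then $\Pr\{Q\ge\ell\}\le e^{-u^2/2}$.*

**Theorem 2.** *If $t=t_a$ and $\|a\|^2\ge J$, then $\Pr\{Q<\ell\}\le e^{-v^2/2}$.*

*Proofs.* See Appendix.

As in the proof of Theorem 3 of [2], *detection* means silence at a given earlier time together with an alarm at $t_a$.

**Theorem 3.** *Let $\alpha,\beta\in(0,1)$, $u=\sqrt{2\log(1/\alpha)}$, $v=\sqrt{2\log(1/\beta)}$ and $z=u+v$. If $\rho^2>\Gamma(u,v)$, then one choice of $\kappa,q,r$ detects every attack with $\|a\|\ge\rho$ with probability at least $1-\alpha-\beta$. Moreover,*

$$\Gamma(u,v)\le4s^2+\sigma z\sqrt{2\sigma^2(M+3N)+16s^2}+4\sigma^2z^2 .\tag{3}$$

*If $\alpha=\beta=\delta<1/2$, then $\sqrt{\Gamma(u,v)}$ is strictly smaller than the right side of (1).*

*Proof.* See Appendix.

### C. The Minimax Radius

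**Theorem 4 (main result).** *There is a universal constant $C$ such that the following holds in either class of detectors, for all $M,N,H,\gamma,\nu,w$ and all $\alpha,\beta\in(0,1/4]$. With $z=z_\alpha+z_\beta$,*

$$\text{(a)}\qquad\big|\rho_*^2-\Psi(z)\big|\le C\sigma^2z^2,$$

$$\text{(b)}\qquad\left|\frac{\rho_*^2-4s^2}{\Gamma(z_\alpha,z_\beta)-4s^2}-1\right|\le\frac{C}{n^{1/4}} .$$

*Both upper bounds on $\rho_*$ are attained by thresholding $Y^TW_rY$ for suitable $\kappa$ and $r\ge0$.*

*Proof.* See Appendix.

**Remark 1.** By (2), part (a) gives the excess with relative error $O(z/\sqrt{M+s^2/\sigma^2})$, whatever the rank of $H$. Part (b) needs large $n$ but allows arbitrarily small error probabilities. This matters in long monitoring runs, where silence at $T$ earlier times is guaranteed by replacing $\alpha$ with $\alpha/T$. The theorem does not identify the constant when $n$ is bounded and $z$ is at least of order $\sqrt{M+s^2/\sigma^2}$. □

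**Remark 2.** The weights are largest in the directions in which the state can move most, whereas a residual test discards those directions. The state can cancel part of an attack there, so the part that survives must count for more. □

**Remark 3.** If the attack is known to be unobservable, that is, to lie in the range of $H$, then $\Pi Y$ is sufficient. The radius formulas then hold on that range, with $S=I$ and with $M$ and $n$ replaced by $\operatorname{rank}H$. □

### D. Singular Value Rules

**Theorem 5.** *(a) Let $u,v>0$ and $\zeta=u+v+4$. The rule that raises an alarm when*

$$\|\Delta^t\|\ge\sqrt w\,\big[\sqrt{s^2+\sigma^2M}+\sigma(u+3)\big]$$

*has level $e^{-u^2/2}$. Its miss probability at $t_a$ is at most $e^{-v^2/2}$ if*

$$\|a\|\ge s+\big[s^2+2\sigma\zeta\sqrt{s^2+\sigma^2M}+\sigma^2\zeta^2\big]^{1/2}.$$

*(b) Let $\alpha,\beta\in(0,1/4]$ and $z=z_\alpha+z_\beta$. Every level-$\alpha$ detector that uses only the singular values of $\Delta^t$ has squared radius at least*

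$$\Big(s+\big[s^2+\sigma z\sqrt{2\sigma^2M+4s^2}\big]^{1/2}\Big)^2-C\sigma^2z^2 .$$

*Proof.* See Appendix.

**Remark 4.** Fix $\alpha,\beta$ and let $M\to\infty$ with $\sqrt M\ll s^2/\sigma^2\ll M$. Every singular value rule then has excess at least $(2-o(1))\sigma^2z\sqrt{2M}$. Taking $\kappa=1/2$ in Theorem 4(a) gives a minimax excess of at most $(1+o(1))\sigma^2z\sqrt{2(M+3N)}$. When $N=o(M)$, weighting thus reduces the excess by a factor of at least $2-o(1)$. □

## V. Case Study: IEEE 39-Bus Dimensions

We use the values $M=85$, $\nu=0.05$, $w=22$, $\tau=4$ and $\epsilon=0.75$ from [2], with $N=38$ relative phase angles. We take $u=v=4$, so each of our error bounds is $e^{-8}<\delta$.

By (5) below, $J$ increases with the eigenvalues of $P$. Setting $S=I$ and $38$ eigenvalues of $P$ equal to one therefore gives a condition valid for every $H$ of this size. The entries are evaluations of the formulas, not simulations.

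| $\gamma\lVert H\rVert$ | Right side of (1) | $\sqrt J$, rounded up | $(\kappa,q,r)$ |
|---|---|---|---|
| 0 | 1.995 | 0.66 | (0, 0.3, 0.3) |
| 0.25 | 2.495 | 0.98 | (0.25, 0.2, 0.2) |
| 1 | 3.995 | 2.43 | (0.4, 0.08, 0.08) |

For $\gamma=0$ and $\|a\|=2$, condition (1) requires $w\ge22$. Theorems 1 and 2 cover all attacks with $\|a\|\ge0.91$ already at $w=1$.

## Appendix

### Proof of Lemma 1

For $t\le t_a$, the vector $Y$ has covariance $\Sigma$ and mean

$$\theta^ta+H\,\frac1w\sum_{j=1}^w(x^{t-j}-x^t).$$

The second term lies in $\mathcal E$. Hence each test based on $Y$ gives a detector with the same guarantees.

Conversely, let $\mu=\theta^ta+Hx$ with $\|x\|\le\gamma$. Choose a path that is constant before time $t$, with $Hx^{t-1}=\Pi\mu/(w+1)$, and set $x^t=x^{t-1}-x$. This path is admissible. The earlier readings have mean $\Pi\mu/(w+1)$, and $y^t$ has mean $\Pi\mu/(w+1)-\mu$.

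The log-likelihood ratio against $\mu=0$ depends on the data only through

$$\nu^{-2}\mu^T\big(I-\Pi/(w+1)\big)(\Pi\bar y-y^t).$$

So $Y$ is sufficient in the first class. In the second class, the columns $\bar y-y^{t-j}$ of $\Delta^t+Y\mathbf 1^T$ are independent of $Y$, and their law does not involve $\mu$. In both cases, conditioning a detector on $Y$ gives a test with the same error probabilities on these paths.

Finally, let $\mu_0\in\mathcal E$ have norm $s$. It is a null mean, and it also equals $a+h$ with $a=2\mu_0$ and $h=-\mu_0$. Thus $\rho_*\ge2s$. ∎

### Conventions

From now on we rescale so that $\sigma=1$. We use a common orthonormal eigenbasis of $P$ and $S$, with eigenvalues $p_i\in[0,1]$ and $c_i\in[1/2,1]$, ordered so that $p_1=1$ and $c_1=\dots=c_n=1$. Put

$$\mu_0=(s,0,\dots,0)^T,\qquad g=q+r,\qquad\omega_i(b)=\frac1{1-\kappa p_i-bc_i},\qquad\omega_i=\omega_i(0).$$

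For $b\ge0$, the largest of the $\omega_i(b)$ is $\omega_1(b)$.

### Proofs of Theorems 1 and 2

A Gaussian integral in each coordinate gives, for $b<1-\kappa-r$,

$$2\log\mathbb E\,e^{bQ/2}=L(r+b)-L(r)+b\,\mu^TW_{r+b}\,\mu .$$

If $\mu\in\mathcal E$, then $\mu^TW_g\mu\le s^2\omega_1(g)$. Markov's inequality with $b=q$ proves Theorem 1.

Now let $\mu=a+h$ with $h\in\mathcal E$. Then $|a^Th|\le s\|P^{1/2}a\|$. Completing the square twice gives

$$\mu^TW_0\mu\ge2a^T\mu-a^T(I-\kappa P)a=\|a\|^2+2a^Th+\kappa a^TPa\ge\|a\|^2-\frac{s^2}\kappa.\tag{4}$$

Markov's inequality with $b=-r$ therefore yields

$$2\log\Pr\{Q<\ell\}\le r\ell+L(0)-L(r)-r(J-s^2/\kappa)=-v^2 .\qquad∎$$

### Proof of Theorem 3

We first compare $\Gamma$ with $\Psi$. Write $X(u,v)=\Gamma(u,v)-4s^2$.

**Lemma 2.** *For $u,v>0$ and $z=u+v$:*

1. $\Psi(z)\le\Gamma(u,v)\le\Psi(z)+4z^2$.
2. $\sqrt{\Gamma(u,v)}\le s+\sqrt{s^2+M}+z$.
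3. $X(u+\eta,v+\eta)\le(1+6\eta/z)X(u,v)$ *for* $0<\eta\le z/2$.

*Proof.* Let $D=(L(g)-L(r))/q-(L(r)-L(0))/r$. Since $L''(b)=\sum_ic_i^2\omega_i(b)^2$, the integral formula for second divided differences gives

$$J=\frac{s^2}\kappa+\frac{s^2}{1-\kappa-g}+\frac{u^2}q+\frac{v^2}r+D,\qquad D=\frac g2\,\mathbb E\sum_ic_i^2\,\omega_i(U_1r+U_2g)^2.\tag{5}$$

Here $(U_1,U_2)$ is uniform on the triangle $U_1,U_2\ge0$, $U_1+U_2\le1$. Also $u^2/q+v^2/r\ge z^2/g$, with equality when $q:r=u:v$.

*Part 1.* We have $\omega_1(g)=\omega_1+g\omega_1\omega_1(g)$, and each $\omega_i(b)$ increases in $b$. Hence

$$J\ge\frac{s^2}{\kappa(1-\kappa)}+\frac{z^2}g+\frac{gV_\kappa}4\ge\Psi(z).$$

For the upper bound take $\kappa\le1/2$, $A=\sqrt{V_\kappa}/(2z)$, $g=1/(A+4)$ and $q:r=u:v$. Then $\omega_i(g)\le\omega_i/(1-2g)$ and $g/(1-2g)^2=(A+4)/(A+2)^2\le1/A$. Therefore

$$J-\frac{s^2}{\kappa(1-\kappa)}\le\frac{z^2}g+\frac{gV_\kappa}{4(1-2g)^2}\le z^2(2A+4)=z\sqrt{V_\kappa}+4z^2 .$$

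*Part 2.* Insert $D\le L'(g)\le M/(1-\kappa-g)$ in (5). Choose $\kappa$, $1-\kappa-g$, $q$, $r$ proportional to $s$, $\sqrt{s^2+M}$, $u$, $v$.

*Part 3.* By (5), $J-4s^2=T_1+T_2+D$, where

$$T_1=\frac{s^2}\kappa+\frac{s^2}{1-\kappa-g}-4s^2\ge\frac{4s^2g}{1-g},\qquad T_2=\frac{u^2}q+\frac{v^2}r\ge\frac{z^2}g.\tag{6}$$

Let $\vartheta=\eta/z$. Replace $u,v$ by $u+\eta,v+\eta$, and replace $q,r$ by $(1-\vartheta)q+\vartheta g/2$ and $(1-\vartheta)r+\vartheta g/2$. This leaves $g$ and $T_1$ unchanged. By Cauchy–Schwarz, the new $T_2$ is at most

$$\frac{T_2}{1-\vartheta}+\frac{4\eta^2}{\vartheta g}\le(1+6\vartheta)T_2 .$$

The new argument of $\omega_i$ in (5) is $1-\vartheta$ times the old one, plus $\vartheta$ times a point of $[0,g]$. Since $1/\omega_i(\cdot)$ is affine and positive on $[0,g]$, the new $D$ is at most $D/(1-\vartheta)^2\le(1+6\vartheta)D$. Taking infima finishes the proof. ∎

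The detection claim of Theorem 3 follows from Theorems 1 and 2. Inequality (3) follows from part 1 of Lemma 2 and $V_{1/2}\le2(M+3N)+16s^2$.

If $\alpha=\beta=\delta$, then $u^2=v^2\le M(\epsilon-\log(1+\epsilon))\le M\epsilon^2/2$. In the original units, part 2 and $\sigma\le\sqrt2\,\nu$ give

$$\sqrt\Gamma\le2s+\sigma\sqrt M+\sigma z\le2s+\nu\sqrt M(\sqrt2+2\epsilon).$$

This is smaller than the right side of (1). ∎

### Proof of Theorem 4(a)

We will use the elementary bounds

$$e^{-(u+2)^2/2}\le\bar\Phi(u)\le e^{-u^2/2}\qquad(u\ge0),\tag{7}$$

and the following form of Cramér's theorem [13, Theorem 2.1]. Suppose $T$ has mean $0$, variance $1$, and cumulants $|\mathrm{cum}_j(T)|\le(j-2)!/A^{j-2}$ for all $j\ge3$. Then, for $0\le x\le cA$,

$$\Pr\{T\ge x\}=\bar\Phi(x)\,e^{O(x^3/A)}\big(1+O((x+1)/A)\big),$$

where $c>0$ and the implied constants are universal.

**Lemma 3.** *There are universal constants $K,K'$ with the following property. Let $T$ have mean $m$, variance $\varsigma^2>0$, and $|\mathrm{cum}_j(T)|\le j!\,B^{j-2}\varsigma^2$ for $j\ge3$. Then, for $u\ge2/3$,*

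$$\Pr\{T\ge m+u\varsigma+K'Bu^2\}\le\bar\Phi(u).$$

*If also $KBu\le\varsigma$, then*

$$\Pr\{T\ge m+u\varsigma-KBu^2\}>\bar\Phi(u).$$

*Proof.* Since $j(j-1)\le6^{j-2}$, Cramér's theorem applies with $A=\varsigma/(6B)$. Suppose $KBu\le\varsigma$ with $K$ large. For $0\le x\le2u$ we get

$$\Big|\log\frac{\Pr\{T\ge m+x\varsigma\}}{\bar\Phi(x)}\Big|\le\frac{CBu^3}\varsigma,$$

with $C$ independent of $K$. The derivative of $-\log\bar\Phi(x)$ is at least $x$. Moving $x$ from $u$ by $\pm KBu^2/\varsigma$ therefore changes $\log\bar\Phi$ by at least $KBu^3/(2\varsigma)$. Both claims follow for $K>2C$ and $K'\ge K$.

If $KBu>\varsigma$, summing the cumulant series gives

$$\log\mathbb E\,e^{(T-m)/(2B)}\le\varsigma^2/(2B^2)\le K^2u^2/2 .$$

With $K'=K^2+16$, Markov's inequality bounds the first probability by $e^{-8u^2}$. This is at most $\bar\Phi(u)$ by (7). ∎

The lemma applies equally to $-T$. Note that $z_\alpha,z_\beta>2/3$, so $z>1$.

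**Upper bound.** Let $\kappa\le1/2$ attain $\Psi(z)$. Put $V=V_\kappa$, $Q=Y^TW_0Y$ and $m=\mu^TW_0\mu-s^2\omega_1$. Then

$$\mathbb EQ=\operatorname{tr}(SW_0)+s^2\omega_1+m,\qquad\operatorname{Var}Q\le V+4\omega_1m .$$

Since $c_i\omega_i\le2$,

$$\mathrm{cum}_j(Q)=2^{j-1}(j-1)!\sum_i(c_i\omega_i)^j(1+j\mu_i^2/c_i)\le j!\,4^{j-2}\operatorname{Var}Q .$$

Under the null, $m\le0$. By Lemma 3, the threshold

$$\operatorname{tr}(SW_0)+s^2\omega_1+z_\alpha\sqrt V+4K'z^2$$

has level $\alpha$.

Under an attack with $\|a\|^2\ge\Psi(z)$, inequality (4) gives $m=z\sqrt V+m'$ with $m'\ge\|a\|^2-\Psi(z)$. Then $\sqrt{V+8m}\le\sqrt V+4z+\sqrt{8m'}$, so

$$z_\beta\sqrt{\operatorname{Var}Q}\le z_\beta\sqrt V+8z^2+m'/2 .$$

By Lemma 3 for $-Q$, the miss probability is at most $\beta$ once $m'/2\ge(8+8K')z^2$. Hence $\rho_*^2\le\Psi(z)+Cz^2$.

**Lower bound.** Put $\bar M=M+s^2$. We will fix a large constant $C_1$, and then a constant $C_0$ that is large in terms of $C_1$. If $\sqrt{\bar M}\le C_0z$, the claim follows from (2) and $\rho_*\ge2s$. So assume $\sqrt{\bar M}>C_0z$.

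*Step 1: a family of attacks.* Set

$$z'=z-C_1z^2/\sqrt{\bar M}\ge z/2,\qquad V'_\kappa=2\sum_{i\ge2}c_i^2\omega_i^2+4s^2\omega_1^2 .$$

Let $\kappa$ minimize $s^2/\kappa+s^2\omega_1+z'\sqrt{V'_\kappa}$. Call the minimum $\Psi'$ and write $V'=V'_\kappa$. We have $\kappa\le1/2$, $\bar M/4\le V'\le16\bar M$ and $V_\kappa-V'\le8$. Therefore

$$\Psi'\ge\Psi(z)-4C_1z^2-3z .$$

Let $\varepsilon=z'/\sqrt{V'}$, so that $\varepsilon\le2/C_0\le1/16$. Consider the means

$$\mu_1=s\sqrt{1+4\varepsilon\omega_1},\qquad\mu_i=\pm c_i\sqrt{2\varepsilon\omega_i}\quad(i\ge2),$$

and put $a=W_0\mu$. Since $\partial_\kappa\omega_i=p_i\omega_i^2$, stationarity in $\kappa$ reads

$$s^2/\kappa^2=\sum_ip_i\omega_i^2\mu_i^2=a^TPa .$$

Hence $\mu-a=-\kappa Pa$ belongs to $\mathcal E$. (If $s=0$, simply $\mu=a$.) For every choice of signs,

$$\|a\|^2=\mu^TW_0\mu+\kappa a^TPa=s^2\omega_1+\varepsilon V'+s^2/\kappa=\Psi' .$$

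It remains to show that every level-$\alpha$ test misses one of these attacks with probability greater than $\beta$.

*Step 2: the likelihood ratio.* Let $\mathbb P_0=\mathcal N(\mu_0,S)$, and let $\mathbb P_1$ be the mixture of the laws $\mathcal N(\mu,S)$ over independent uniform signs. Up to an additive constant, their log-likelihood ratio is

$$\Lambda=(\mu_1-s)Y_1+\sum_{i\ge2}f_i(\zeta_i),\qquad f_i(x)=\log\cosh(\sqrt{d_i}\,x),$$

where $\zeta_i=Y_i/\sqrt{c_i}$ and $d_i=2\varepsilon c_i\omega_i\le4\varepsilon$. The summands are independent under both laws. As $f_i$ is even, we may take $\zeta_i\sim\mathcal N(\sqrt{d_i},1)$ under $\mathbb P_1$.

Let $m_k$ and $\varsigma_k^2$ be the mean and variance of $\Lambda$ under $\mathbb P_k$. We have

$$(1-2\varepsilon)\,2\varepsilon s\omega_1\le\mu_1-s\le2\varepsilon s\omega_1,\qquad(2\varepsilon s\omega_1)^2+\sum_{i\ge2}d_i^2/2=z'^2 .$$

Since $f_i'$ is odd and $f_i''\le d_i$, Taylor's formula shows that the mean of $f_i(\zeta_i)$ rises by at most $d_i^2/2$ from $\mathbb P_0$ to $\mathbb P_1$.

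Under either law, Gaussian integration by parts and Cauchy–Schwarz give $\operatorname{Var}f_i\ge\frac12(\mathbb Ef_i'')^2$. Also $f_i''(x)\ge d_i(1-d_ix^2)$, so $\mathbb Ef_i''\ge d_i(1-8\varepsilon)$. Thus

$$m_1-m_0\le z'^2,\qquad\varsigma_0,\varsigma_1\ge(1-8\varepsilon)z'.\tag{8}$$

Next, $0\le f_i(x)/d_i\le x^2/2$. For complex $|b|\le1/4$ this gives

$$|\mathbb E\,e^{bf_i/d_i}-1|\le\mathbb E\,e^{\zeta_i^2/8}-1<1/2 .$$

Cauchy's estimate for the logarithm yields $|\mathrm{cum}_j(f_i)|\le j!\,(4d_i)^j$. Since $\operatorname{Var}f_i\ge d_i^2/8$, the variable $\Lambda$ satisfies the hypothesis of Lemma 3 with $B=2048\varepsilon$ under both laws. For large $C_0$ we also have $KBz\le z/4\le\varsigma_k$.

*Step 3: conclusion.* Put

$$\ell_0=m_0+z_\alpha\varsigma_0-KBz_\alpha^2,\qquad\ell_1=m_1-z_\beta\varsigma_1+KBz_\beta^2 .$$

Lemma 3 gives $\mathbb P_0\{\Lambda\ge\ell_0\}>\alpha$ and $\mathbb P_1\{\Lambda\le\ell_1\}>\beta$. By (8), with $C_2=8+2048K$,

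$$\ell_0-\ell_1\ge z'(z-z')-C_2\varepsilon z^2=z'z^2\Big(\frac{C_1}{\sqrt{\bar M}}-\frac{C_2}{\sqrt{V'}}\Big).$$

This is positive for $C_1=3C_2$. So the likelihood ratio test with threshold $\ell_0$ has size above $\alpha$ and miss probability above $\beta$. By the Neyman–Pearson lemma, every level-$\alpha$ test misses with probability above $\beta$ under $\mathbb P_1$, and hence for some choice of signs. Therefore $\rho_*^2\ge\Psi'\ge\Psi(z)-Cz^2$. ∎

### Proof of Theorem 4(b)

Lemma 2 and (2) give

$$X(u,v)\ge(u+v)\sqrt{M/2}.\tag{9}$$

If $z\le4n^{1/4}$, the claim follows from part (a), part 1 of Lemma 2, and (9). So assume $z>4n^{1/4}$. Theorem 3, (7) and part 3 of Lemma 2 give the upper bound

$$\rho_*^2-4s^2\le X(z_\alpha+2,z_\beta+2)\le(1+12/z)\,X(z_\alpha,z_\beta).$$

For the lower bound we may assume that $n$ exceeds a large universal constant, because $\rho_*\ge2s$. Define

$$\psi(x)=x^2/2+24x(1+x/\sqrt n),$$

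and choose $u,v>0$ so that $\alpha e^{\psi(u)}=\beta e^{\psi(v)}=1/3$.

By (7), $z_\alpha\le u+\eta$ and $z_\beta\le v+\eta$, where $\eta=24(1+(u+v)/\sqrt n)$. For large $n$ this forces $u+v\ge z/2$ and $\eta/(u+v)\le Cn^{-1/4}\le1/2$. Write $\Gamma=\Gamma(u,v)$ and $X=X(u,v)$. By part 3 of Lemma 2, it suffices to prove

$$\rho_*^2\ge\Gamma-Cn^{-1/4}X.\tag{10}$$

We use the standard large-deviation device of changing measure to a law between the two hypotheses. We build that law from the minimizer of $J$.

*Step 1: stationarity.* The function $J$ tends to infinity at the boundary of its domain, so it has an interior minimizer. At that point put $\lambda_i=\omega_i(r)$ and $\pi_i=\omega_i(g)$. Then

$$\pi_i/\lambda_i=1+qc_i\pi_i,\qquad\omega_i/\lambda_i=1-rc_i\omega_i .$$

Let $a$ be a Gaussian vector with mean $\pi_1\mu_0$ and independent coordinates of variances

$$d_i=c_i\lambda_i(\pi_i-\omega_i)=g\,c_i^2\,\omega_i\lambda_i\pi_i .$$

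Write $k(b)=b-\log(1+b)$. We have $L'(b)=\sum_ic_i\omega_i(b)$ and $\partial_\kappa L(b)=\sum_ip_i\omega_i(b)$. The equations $\partial_qJ=\partial_rJ=\partial_\kappa J=0$ become

$$u^2=\sum_ik(qc_i\pi_i)+q^2s^2\pi_1^2,\tag{11}$$

$$v^2=\sum_ik(-rc_i\omega_i)+r^2\,\mathbb E\,a^TSa,\tag{12}$$

$$s^2/\kappa^2=\mathbb E\,a^TPa.\tag{13}$$

Equation (13) is absent if $s=0$. Substituting into $J$ gives

$$\Gamma=\kappa\,\mathbb E\,a^TPa+r\,\mathbb E\,a^TSa+\frac{s^2\pi_1^2}{\lambda_1}+\sum_i\frac{d_i}{\lambda_i}=\mathbb E\|a\|^2,$$

where the last step uses $1/\lambda_i=1-\kappa p_i-rc_i$.

*Step 2: concentration of the attack.* Equation (13) implies $\kappa\pi_1\le1$, that is, $\kappa\le(1-g)/2$. This also holds if $s=0$. Hence, for $0\le b\le g$ and $i\le n$,

$$\omega_1(b)\le2/(1-b)\le2\omega_i(b).$$

It follows that $d_i\ge d_1/8$ for $i\le n$, so $\max_id_i=d_1\le8\Gamma/n$. For each $A\in\{I,P,S\}$,

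$$\operatorname{Var}(a^TAa)\le4d_1\Gamma\le32\Gamma^2/n.\tag{14}$$

We also need a bound in terms of $X$. If $g\ge1/2$, then (6) gives $\Gamma\le2X$, so $d_1\Gamma\le32X^2/n$. If $g<1/2$, then $d_1\le32g$, while (5) and (6) give $X\ge4s^2g+gn/2$. In that case

$$d_1\Gamma\le32g(4s^2+X)\le32X+64X^2/n .$$

By (9), in both cases

$$\operatorname{Var}(a^TAa)\le CX^2/\sqrt n.\tag{15}$$

*Step 3: the intermediate law.* Let $\mathbb Q$ be the joint law of $a$ and

$$Y_i=a_i/\lambda_i+\sqrt{c_i\omega_i/\lambda_i}\;\xi_i,$$

where $\xi$ is a standard Gaussian vector independent of $a$. Under $\mathbb Q$, the vector $Y$ has mean $(\pi_1/\lambda_1)\mu_0$ and independent coordinates of variances $c_i\pi_i/\lambda_i$.

Put $\mu=(I-\kappa P)a$. Let $\Lambda_0$ be the log-density of the $\mathbb Q$-law of $Y$ with respect to $\mathcal N(\mu_0,S)$. Let $\Lambda_1$ be the log-density of the conditional law of $Y$ given $a$ with respect to $\mathcal N(\mu,S)$.

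The log-density of $\mathcal N(m,1+b)$ with respect to $\mathcal N(0,1)$ has, under the former law, mean $(k(b)+m^2)/2$ and variance $b^2/2+m^2(1+b)$. We apply this to each standardized coordinate.

For $\Lambda_0$, we have $b_i=qc_i\pi_i$, and the only nonzero mean shift is $qs\pi_1$. By (11) and $k(b)\ge b^2/(2+2b)$ for $b\ge0$, the mean is $u^2/2$ and the variance is at most $(1+b_1)u^2$. Since $b_i\ge b_1/2$ for $i\le n$, we have $u^2\ge nb_1^2/(8+8b_1)$. Hence

$$\operatorname{Var}\Lambda_0\le2u^2+16u^4/n .$$

For $\Lambda_1$ given $a$, we have $b_i=-rc_i\omega_i$, and the mean shifts are $-r\sqrt{c_i}\,a_i$. By (12), $\mathbb E\Lambda_1=v^2/2$ and $r^2\Gamma\le2v^2$. Since $k(b)\ge b^2/2$ for $-1<b\le0$, the law of total variance and (14) give

$$\operatorname{Var}\Lambda_1\le v^2+\frac{r^4}4\operatorname{Var}(a^TSa)\le v^2+32v^4/n .$$

*Step 4: conclusion.* Let $\varepsilon=CXn^{-1/4}$, and let $G$ be the event

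$$\Lambda_0\le\psi(u),\qquad\Lambda_1\le\psi(v),\qquad\|a\|^2\ge\Gamma-\varepsilon,\qquad a^TPa\le\mathbb E\,a^TPa+\varepsilon .$$

By Chebyshev's inequality and (15), each condition fails with probability at most $1/16$ when $C$ is large. So $\mathbb Q(G)\ge3/4$.

We claim that the last two conditions imply $\mu=a'+h$ with $h\in\mathcal E$ and $\|a'\|^2\ge\Gamma-2\varepsilon$. If $s=0$, take $a'=a$. Otherwise put

$$\chi=\max\{1,\kappa\|P^{1/2}a\|/s\},\qquad h=-\kappa Pa/\chi\in\mathcal E,\qquad a'=a-(1-1/\chi)\kappa Pa .$$

If $\chi=1$, then $a'=a$. If $\chi>1$, then (13) and $\kappa\le1/2$ give

$$\|a'\|^2\ge\|a\|^2-2\kappa(1-\chi^{-2})\,a^TPa=\|a\|^2-2\kappa\big(a^TPa-s^2/\kappa^2\big)\ge\Gamma-2\varepsilon .$$

This proves the claim.

Suppose a level-$\alpha$ test $\phi(Y)$ had squared radius below $\Gamma-2\varepsilon$. Changing measure, conditionally on $a$ in the second case, gives

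$$\mathbb E_{\mathbb Q}[\phi\,1_G]\le e^{\psi(u)}\alpha=\tfrac13,\qquad\mathbb E_{\mathbb Q}[(1-\phi)1_G]\le e^{\psi(v)}\beta=\tfrac13 .$$

This contradicts $\mathbb Q(G)\ge3/4$, and (10) follows. ∎

### Proof of Theorem 5

(a) We use two standard facts.

- A 1-Lipschitz function of a standard Gaussian vector has variance at most $1$. It deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/2}$ [14].
- If two Gaussian processes have the same mean function, and the increments of the first have smaller variances, then the first has the smaller expected supremum. This is the Sudakov–Fernique inequality [15].

Before the attack, $\Delta^t/\sqrt w$ has the law of $A+GT$. Here $\|A\|_F\le s$, the $M\times w$ matrix $G$ has independent standard Gaussian entries, and $T=[(I+\mathbf{11}^T)/(w+1)]^{1/2}$. Note that $\|T\|=1$ and $\|T\|_F^2\le2$.

For unit vectors $x,x'$ and vectors $y,y'$ of norm at most one,

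$$\|xy^T-x'y'^T\|_F^2=\|y-y'\|^2+y^Ty'\,\|x-x'\|^2\le\|y-y'\|^2+\|x-x'\|^2 .$$

So, over unit vectors $x$ and $b$, we may compare $x^T(A+GT)b$ with $x^TAb+\xi^Tx+\xi'^TTb$, where $\xi,\xi'$ are independent standard Gaussian vectors. This gives

$$\mathbb E\|A+GT\|\le\mathbb E\max_{\|b\|=1}\|Ab+\xi\|+\sqrt2\le\sqrt{s^2+M+2s}+\sqrt2\le\sqrt{s^2+M}+3 .$$

Gaussian concentration now gives the level.

At $t_a$, we have $\|\Delta^t\|/\sqrt w\ge\|Y\|$ for $Y=-\Delta^t\mathbf 1/w$. Moreover $\mathbb E\|Y\|\ge\sqrt{\|\mu\|^2+M}-1$ and $\|\mu\|\ge\|a\|-s$. The hypothesis on $\|a\|$ therefore gives $\mathbb E\|Y\|\ge\sqrt{s^2+M}+u+3+v$. Concentration bounds the miss probability.

(b) Condition the detector on $Y$ as in Lemma 1. On the paths used there, the law of $\Delta^t+Y\mathbf 1^T$ is invariant under orthogonal maps of $\mathbb R^M$. So the power of the resulting test depends only on $\|\mu\|$.

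Every norm in $[0,s]$ occurs under the null. Every norm of at least $\rho-s$ occurs along the first axis, with $h=-\mu_0$ and an attack of norm at least $\rho$. The test thus keeps its level and radius when $\mathcal E$ is enlarged to the ball of radius $s$, which is the case $P=S=I$. In that case

$$\Psi(z)=\inf_\kappa\Big\{\frac{s^2}\kappa+\frac{s^2+z\sqrt{2M+4s^2}}{1-\kappa}\Big\}=\Big(s+\big[s^2+z\sqrt{2M+4s^2}\big]^{1/2}\Big)^2,$$

and Theorem 4(a) completes the proof. ∎
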